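\documentclass[a4paper,UKenglish]{lipics-v2018}

\usepackage[inline]{enumitem}

\theoremstyle{plain}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\semantic}[1]{\ensuremath{\mathtt{sem}\mbox{-}{#1}}}
\newcommand{\Eval}{\ensuremath{\textsc{Eval}}}
\newcommand{\dom}{\ensuremath{\mathit{dom}}}
\newcommand{\var}{\ensuremath{\mathit{var}}}

\title{Semantic Width of Promise Queries: Two Binary Relations Simulate
Unbounded Arity and Functional Dependencies}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Semantic Width of Promise Queries}

\authorrunning{Claude}
\Copyright{Claude}

\subjclass{H.2.4 Systems - Query processing}
\keywords{Conjunctive queries; promise problems; functional dependencies;
semantic width; submodular width; fixed-parameter tractability}

\nolinenumbers

\begin{document}
\hideLIPIcs

\maketitle

\begin{abstract}
Over schemas of bounded arity, the tractability of Boolean conjunctive queries
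(CQs) is governed by the least treewidth of an equivalent query. This setting
has been extended in three directions:
\begin{enumerate*}[label=\itshape\alph*\upshape)]
\item atoms of unbounded arity, where semantic submodular width takes over;
\item databases that obey functional dependencies;
\item promise problems, where a query $q$ implies a query $p$ and one only has
  to separate the databases that satisfy $q$ from those that violate $p$.
\end{enumerate*}

We prove that the third extension contains the other two, already over one fixed
schema with two binary relations. Every recursively enumerable class of Boolean
CQs or of promise pairs, of any arity and with any functional dependencies with
non-empty left-hand sides, is equivalent under fpt-reductions to a class of
promise pairs over this schema with no dependencies. The main tool is a
polynomial-time repair of the key violations of an arbitrary database that keeps
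a copy of a given query and distorts the data only in a way that a CQ can
describe. Assuming the Exponential Time Hypothesis, the binary pairs obtained
from a dependency-free class of CQs are therefore fixed-parameter tractable
exactly if that class has bounded semantic submodular width. One such class of
pairs is solvable in polynomial time although no bound on the treewidth can be
met by queries lying between the members of its pairs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How hard a conjunctive query (CQ) is to answer depends on what it asks rather
than on how it is written. For bounded arity this is a theorem. Queries that are
equivalent to a query of bounded treewidth can be answered in polynomial
time~\cite{dkv}, and Grohe~\cite{grohe} proved that no other recursively
enumerable class is even fixed-parameter tractable, unless
$\mathrm{FPT}=\mathrm{W}[1]$. Gottlob, Lanzinger and Pichler~\cite{glp} defined
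a \emph{semantic} variant of every width measure by minimizing over equivalent
queries, and showed that for fractional hypertree width, adaptive width and
submodular width the minimum is attained by the core. Together with Chen, and
building on Marx~\cite{marx}, they then proved that under the Exponential Time
Hypothesis (ETH) semantic submodular width is the exact criterion for
fixed-parameter tractability when the arity is unbounded~\cite{cglp}. Functional
dependencies make further queries tractable~\cite{glvv,panda}, and for them we
know of no classification.

These finer measures appear to have nothing to say about binary relations, where
they all agree with treewidth up to a constant factor. Moreover, the obvious
binary encoding of a large atom loses what they measure. One can introduce a node
for each tuple and link it to the entries of the tuple. But in an arbitrary binary
database a node may have many links per position, and it then stands for a whole
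Cartesian product of tuples. For such succinct relations, tractability is once
more a matter of treewidth, as Chen and Grohe have shown~\cite{chengrohe}.

Another line of work relaxes equivalence itself. Asimi, Barto and
Dalmau~\cite{abd} consider a \emph{strong} query $q$ together with a \emph{weak}
query $p$ that is implied by $q$. An algorithm has to accept the databases that
satisfy $q$ and to reject those that violate $p$. Approximating the clique number
is the standard example. Evaluating any query between $p$ and $q$ solves this
promise problem, which suggests the following extension of semantic width.

\begin{definition}
  \label{def:informal}
  The semantic width of a pair $(p,q)$ is the least width of a conjunctive query
  that is implied by $q$ and implies $p$.
\end{definition}

Asimi et al.\ raise the problem of classifying the tractable classes of pairs of
bounded arity. They ask whether unbounded semantic treewidth always leads to
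$\mathrm{W}[1]$-hardness~\cite[Question~11]{abd}. Our main result is that their
classification problem contains the classification problems for unbounded arity
and for functional dependencies. Every recursively enumerable class of Boolean
CQs or pairs, of any arity and with any functional dependencies (with non-empty
left-hand sides), is equivalent under fpt-reductions to a class of pairs over two
binary relations without dependencies (Theorem~\ref{thm:main}). In particular,
under ETH, semantic submodular width is the exact limit of tractability for a
family of problems on edge-labelled graphs (Theorem~\ref{thm:subw}). As one
consequence, the answer to their question is negative unless
$\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:poly}). We do not obtain a
classification of all classes of pairs.

The difficulty is that a CQ cannot detect a violated dependency, and that
merging the values involved may trigger arbitrarily many further merges. Our weak
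query tolerates a bounded number of rounds of merging. We show that among these
rounds there is one in which the neighbourhoods of a hidden solution hardly grow,
and that at this round all violations can be removed at once. Waiting for growth
to slow down is the idea behind sparse partitions and Ramsey partitions of metric
spaces~\cite{awerbuchpeleg,mendelnaor}, and our choice of representatives is the
greedy one from the Vitali covering lemma. We apply these ideas to the stages of a
congruence closure. The replacement of atoms by gadgets is standard, see
e.g.~\cite{federvardi}.

Section~\ref{sec:prelim} fixes notation and states the results that we use.
Section~\ref{sec:tasks} makes Definition~\ref{def:informal} precise and gives two
normal forms. The repair procedure and the main theorem are in
Section~\ref{sec:repair}. Section~\ref{sec:width} derives the consequences for
semantic width.

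\section{Preliminaries}
\label{sec:prelim}

A \emph{schema} is a finite set of relation symbols of positive arity. A
\emph{database} $D$ is a finite set of facts $R(a_1,\dots,a_r)$, and $\dom(D)$ is
the set of elements that occur in them. All queries are Boolean CQs without
constants and with at least one atom. We identify a query $q$ with its set of
atoms, regarded as a database with domain $\var(q)$. We write $q\to D$ if there is
a homomorphism from $q$ to $D$, that is, if $D$ satisfies $q$. A query $q$ implies
a query $p$ if and only if $p\to q$~\cite{chandramerlin}. Queries are
\emph{equivalent} if they imply each other, and $Core(q)$ is the equivalent query
with the fewest atoms. A \emph{conjunctive formula} $\varphi(\bar x)$ is an
existentially quantified conjunction of atoms, and $\varphi(D)$ is the relation
that it defines on $D$. Adding facts to $D$ can only enlarge $\varphi(D)$.

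A \emph{functional dependency} (FD) has the form $R\colon I\to j$, where $I$ is a
non-empty set of positions of $R$ and $j$ is a position of $R$. It holds in $D$ if
any two $R$-facts that agree on $I$ also agree on $j$. Given a set $\Sigma$ of FDs,
the \emph{chase} of $q$ identifies the two variables at position $j$ of a violation
until $\Sigma$ holds. It is computable in polynomial time, $q$ maps to it, and it
agrees with $q$ on all databases that satisfy $\Sigma$.

Two variables of $q$ are \emph{adjacent} if they occur in a common atom. A
\emph{tree decomposition} of $q$ assigns a \emph{bag} of variables to each node of
a tree. The variables of every atom must lie in a common bag, and the nodes whose
bags contain a given variable must form a subtree. The \emph{treewidth} $tw(q)$ is
the least $k$ for which there is a tree decomposition with bags of size at most
$k+1$. The \emph{generalized hypertree width} $ghw(q)$ is the least $k$ for which
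there is one whose bags are each covered by at most $k$ atoms. The
\emph{fractional cover number} $\rho^*(q)$ is the least total weight of a
non-negative weighting of the atoms that gives every variable weight at least $1$.
For fractional hypertree width $fhw$, adaptive width $adw$ and submodular width
$subw$ we refer to~\cite{glp,marx}. Besides Proposition~\ref{prop:known}, we only
need that
\begin{equation}
  \label{eq:widths}
  \tfrac12\,(tw(q)+1)\;\le\; adw(q)\;\le\; subw(q)\;\le\; fhw(q)\;\le\; ghw(q)
  \qquad\text{if $q$ has arity at most two.}
\end{equation}
The first inequality is witnessed by the modular function $Y\mapsto |Y|/2$, and
the others hold for all queries~\cite{marx}. For a measure $w$, the value
$\semantic{w}(q)$ is the infimum of $w$ over all queries equivalent to $q$.

An algorithm for a class of queries is \emph{fixed-parameter tractable} (fpt) if it
runs in time $f(q)\cdot|D|^{O(1)}$. As usual for recursively enumerable classes,
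the function $f$ has to be computable on the members of the class. Our
fpt-reductions are many-one, run within such a bound, and produce a query that
depends only on the given query. The same conventions apply to the tasks defined
in the next section.

\begin{proposition}
  \label{prop:known}
  \hfill
  \begin{enumerate}[topsep=0pt]
  \item $\semantic{w}(q)=w(Core(q))$ for $w\in\{\rho^*,ghw,fhw,adw,subw\}$. This
    is proved in~\cite{glp}; the case of $ghw$ is from~\cite{bpr}.
  \item Every class of CQs with bounded $\rho^*$ can be evaluated in polynomial
    time~\cite{grohemarx}.
  \item Assuming ETH, the evaluation of a recursively enumerable class of CQs is
    fixed-parameter tractable if and only if the class has bounded
    $\semantic{subw}$~\cite[Theorem~1]{cglp}.
  \end{enumerate}
\end{proposition}

\section{Semantic Width of Tasks and Faithful Constructions}
\label{sec:tasks}

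We treat arity, dependencies and promises in one definition.

\begin{definition}
  A \emph{task} $t=(p,q,\Sigma)$ consists of a schema, two queries with $p\to q$,
  and a set $\Sigma$ of FDs. A database over the schema is \emph{legal} if it
  satisfies $\Sigma$. A legal database $D$ is \emph{positive} if $q\to D$ and
  \emph{negative} if $p\not\to D$. For a class $\mathcal{C}$ of tasks,
  $\Eval(\mathcal{C})$ is the problem of deciding, given $t\in\mathcal{C}$ and a
  database that is promised to be positive or negative, which of the two it is.
\end{definition}

Ordinary evaluation of $q$ is the task $(q,q,\emptyset)$, which we identify with
$q$. Evaluation under FDs is the task $(q,q,\Sigma)$. The templates of~\cite{abd}
are the recursively enumerable classes of tasks of bounded arity with
$\Sigma=\emptyset$. For such tasks the formal version of
Definition~\ref{def:informal} is
\[
  \semantic{w}(p,q,\emptyset) := \inf\{\,w(r) \mid p\to r\to q\,\},
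\]
which equals $\semantic{w}(q)$ when $p=q$.

\begin{definition}
  A computable map $t\mapsto t'$ between tasks is a \emph{faithful construction}
  if there are two polynomial-time algorithms with the following properties. Given
  $t$ and a legal database $D$ for $t$, the first returns a legal database $F(D)$
  for $t'$. Given $t$ and a legal database $X$ for $t'$, the second returns a legal
  database $G(X)$ for $t$. Both send positive databases to positive ones and
  negative databases to negative ones.
\end{definition}

All our constructions use substitution. Let $\varphi$ assign to every symbol $R$ of
one schema a conjunctive formula $\varphi_R$ of the same arity over a second
schema. We write $r[\varphi]$ for the result of replacing every atom $R(\bar x)$ of
$r$ by the atoms of $\varphi_R(\bar x)$, with fresh bound variables. We write
$\varphi(X)$ for the database that interprets $R$ by $\varphi_R(X)$. Witnesses for
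the bound variables can be chosen separately for each atom, and therefore
\begin{equation}
  \label{eq:subst}
  r[\varphi]\to X \quad\Longleftrightarrow\quad r\to\varphi(X).
\end{equation}
Also, $p\to q$ implies $p[\varphi]\to q[\varphi]$.

The first normal form replaces large atoms and arbitrary FDs by partial binary
operations. Call a task $(p,q,K)$ \emph{keyed} if all its symbols are ternary, $K$
consists of the key $M\colon\{1,2\}\to3$ for every symbol $M$, and $q$ satisfies
$K$.

\begin{lemma}
  \label{lem:keyed}
  There is a faithful construction, computable in polynomial time, that turns
  every task into a keyed task.
\end{lemma}
\begin{proof}
  Let $(p,q,\Sigma)$ be given. For a symbol $R$ of arity $r$ we introduce ternary
  symbols $R_1,\dots,R_r$. For an FD $\sigma=(R\colon\{i_1,\dots,i_\ell\}\to j)$ we
  introduce ternary symbols $\sigma_1,\dots,\sigma_\ell$. The formula
  $\varphi_R(x_1,\dots,x_r)$ has the atoms
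  \[
    R_i(z,z,x_i)\quad(1\le i\le r)
    \qquad\text{and}\qquad
    \sigma_k(w^\sigma_{k-1},x_{i_k},w^\sigma_k)\quad(1\le k\le \ell)
  \]
  for all FDs $\sigma$ on $R$. Here $w^\sigma_0$ stands for $x_{i_1}$ and
  $w^\sigma_\ell$ stands for $x_j$, while $z$ and the remaining $w^\sigma_k$ are
  bound. The new task consists of $p[\varphi]$, the chase of $q[\varphi]$ under the
  keys, and the keys. On legal databases the chase makes no difference.

  Put $G(X)=\varphi(X)$. In a legal $X$ the value of $z$ determines
  $x_1,\dots,x_r$, and the values of $x_{i_1},\dots,x_{i_\ell}$ determine
  $w^\sigma_1,\dots,w^\sigma_\ell$ one after the other. Hence $\varphi(X)$ can be
  computed in polynomial time and satisfies $\Sigma$.

  The database $F(D)$ contains, for every fact $f=R(a_1,\dots,a_r)$ of $D$, the
  atoms of $\varphi_R$ under the following assignment: $x_i$ is $a_i$, $z$ is a new
  element $z_f$, and $w^\sigma_k$ is the new element
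  $\langle\sigma,a_{i_1},\dots,a_{i_k}\rangle$ for $0<k<\ell$. The first entry of an
  $R_i$-fact determines the third. The first two entries of a $\sigma_k$-fact
  determine $a_{i_1},\dots,a_{i_k}$ and thus the third entry, where for $k=\ell$ we
  use that $D$ satisfies $\sigma$. So $F(D)$ is legal. Since $z_f$ identifies $f$, we
  have $\varphi(F(D))=D$. By~\eqref{eq:subst}, both maps preserve positive and
  negative databases.
\end{proof}

The second normal form leads to a fixed schema. From now on $S$ and $T$ are two
fixed binary symbols.

\begin{lemma}
  \label{lem:binary}
  There is a faithful construction that turns every task without FDs over ternary
  symbols into a task without FDs over $\{S,T\}$. Its maps $F$ and $G$ depend only on
  the schema.
\end{lemma}
\begin{proof}
  Let the symbols be $P_1,\dots,P_\ell$, and let $\psi_{P_j}(x_1,x_2,x_3)$ be
  \[
    \exists w_0\dots w_{j+2}\;\;
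    T(w_0,w_1)\land\dots\land T(w_{j+1},w_{j+2})\land
    S(w_0,x_1)\land S(w_1,x_2)\land S(w_{j+2},x_3).
  \]
  The new task is $(p[\psi],q[\psi],\emptyset)$. Put $F(D)=D[\psi]$ and
  $G(X)=\psi(X)$. The latter is computable in polynomial time, since for each triple
  of elements we only have to look for a walk.

  The $T$-facts of $D[\psi]$ form disjoint directed paths. On the path of a
  $P_{j'}$-fact, the nodes with an outgoing $S$-fact are at positions $0$, $1$ and
  $j'+2\ge3$. A match of $\psi_{P_j}$ must therefore start at position $0$ of a path
  with $j'=j$. Hence $\psi(D[\psi])=D$, and the claim follows from~\eqref{eq:subst}.
\end{proof}

\section{Key Repairs for Arbitrary Databases}
\label{sec:repair}

It remains to remove the keys. Throughout this section $(p,q,K)$ is a keyed task
with symbols $M_1,\dots,M_m$. We put $s=|\var(q)|$ and $L=7s^2$.

We extend the schema by ternary symbols $N_1,\dots,N_m$. For a database $D$ over the
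old schema and a new element $*$, let
\[
  D^+ = D\;\cup\;\{N_k(a,b,c)\mid M_k(a,b,c)\in D\}
         \;\cup\;\{N_k(*,a,a)\mid 1\le k\le m,\ a\in\dom(D)\cup\{*\}\}.
\]
Thus $N_k$ is the operation $M_k$ with a left identity added. Next we define
formulas $\varepsilon_i(x,y)$ expressing that $i$ rounds of merging would identify
$x$ and $y$. Let $\varepsilon_0(x,y)$ be $x=y$, and
\begin{align*}
  \delta_{k,i}(x,y) &= \exists a\,b\,a'\,b'\;\;
     N_k(a,b,x)\land N_k(a',b',y)\land\varepsilon_i(a,a')\land\varepsilon_i(b,b'),\\
  \varepsilon_{i+1} &= \delta_{1,i}\circ\dots\circ\delta_{m,i}\circ
                       \delta_{m,i}\circ\dots\circ\delta_{1,i},
\end{align*}
where $\circ$ is relational composition. The equalities only identify bound
variables, so $\varepsilon_i$ is a conjunctive formula for $i\ge1$. Finally, let
\[
  \lambda_{M_k}(x_1,x_2,x_3)=\exists y_1\,y_2\,y_3\;\;
  M_k(y_1,y_2,y_3)\land\bigwedge_{j=1}^{3}\varepsilon_L(x_j,y_j).
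\]
Our new task will be $(p[\lambda],q^+,\emptyset)$. On databases that come from the
keyed task, the substitution $\lambda$ changes nothing.

\begin{lemma}
  \label{lem:forward}
  If $D$ satisfies $K$, then $\lambda(D^+)=D$.
\end{lemma}
\begin{proof}
  In $D^+$ the first two entries of an $N_k$-fact determine the third. Suppose that
  $\varepsilon_i$ defines equality on $\dom(D^+)$, as it does for $i=0$. Then
  $\delta_{k,i}$ relates only equal elements. It relates every element $a$ to itself
  because of the fact $N_k(*,a,a)$. So $\varepsilon_{i+1}$ defines equality too, and
  by induction so does $\varepsilon_L$. The $M_k$-facts of $D^+$ are those of $D$.
\end{proof}

Now let $X$ be an arbitrary database over the extended schema. Call $u\in\dom(X)$ a
\emph{unit} if it belongs to the set
\[
  U=\{a\in\dom(X)\mid N_k(u,a,a)\in X\text{ for all }k\}.
\]
For the next two lemmas we fix a unit $u$. Let $X_u$ consist of the facts of $X$ with
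all entries in $U$, so that $\dom(X_u)=U$. We write $E_i$ for the relation
$\varepsilon_i(X_u)$ and $B_i(a)=\{b\mid a\,E_i\,b\}$ for its \emph{balls}.

\begin{lemma}
  \label{lem:stages}
  For every $i\ge0$ the following hold.
  \begin{enumerate}[topsep=0pt]
  \item $E_i$ is reflexive on $U$ and symmetric.
  \item $E_i\subseteq E_i\circ E_i\subseteq E_{i+1}$.
  \item If $N_k(a,b,c)$ and $N_k(a',b',c')$ are in $X_u$, $a\,E_i\,a'$ and
    $b\,E_i\,b'$, then $c\,E_{i+1}\,c'$.
  \end{enumerate}
  Moreover, $E_0,\dots,E_L$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
  Item 1 is clear for $i=0$. Assume that it holds for $i$, and put
  $\Delta_k=\delta_{k,i}(X_u)$. This relation is symmetric. It contains $E_i$: if
  $b\,E_i\,b'$, use the facts $N_k(u,b,b)$ and $N_k(u,b',b')$ together with
  $u\,E_i\,u$. In particular it is reflexive. Now $E_{i+1}$ is a palindromic
  composition of reflexive symmetric relations, so it is reflexive and symmetric. It
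  also contains the composition of every subsequence of its factors. Taking two
  factors gives item 2, and taking the single factor $\Delta_k$ gives item 3. Each
  $\Delta_k$ is obtained from $E_i$ by inspecting all pairs of $N_k$-facts, so we never
  need to write down the formulas.
\end{proof}

We use item 2 mostly in the form $E_i\circ E_j\subseteq E_{\max(i,j)+1}$. The next
lemma provides representatives for the elements of $U$ and sorts them into colour
classes whose members are far apart. An element whose balls grow slowly has a
representative with a small colour.

\begin{lemma}
  \label{lem:net}
  For every $i\le L-7$ we can compute in polynomial time a set $Z\subseteq U$ and a
  colouring $\chi\colon Z\to\{1,2,\dots\}$ such that:
  \begin{enumerate}[topsep=0pt]
  \item distinct elements of $Z$ with the same colour are not related by $E_{i+5}$;
  \item for every $a\in U$ there is a $z\in Z$ with $a\,E_{i+1}\,z$ and
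    $\chi(z)\le|B_{i+7}(a)|\,/\,|B_i(a)|$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Scan the elements $a\in U$ in order of non-increasing $|B_i(a)|$. Add $a$ to $Z$ if
  $B_i(a)$ is disjoint from the balls $B_i(z)$ of all elements added so far. In that
  case give it the least colour that is not used by an earlier element of $Z$ related
  to it by $E_{i+5}$. This ensures item 1.

  For item 2, let $a\in U$. There is a $z\in Z$, scanned no later than $a$, such that
  $B_i(a)$ meets $B_i(z)$. Hence $a\,E_{i+1}\,z$. Let $Y$ consist of $z$ and the earlier
  elements of $Z$ that are related to $z$ by $E_{i+5}$. By the choice of colours,
  $|Y|\ge\chi(z)$. The balls $B_i(y)$ with $y\in Y$ are pairwise disjoint, and by the
  scanning order each has at least $|B_i(a)|$ elements. If $b\in B_i(y)$, then
  $a\;E_{i+1}\;z\;E_{i+5}\;y\;E_i\;b$, so $a\,E_{i+7}\,b$. All these balls therefore
  lie in $B_{i+7}(a)$, and $\chi(z)\cdot|B_i(a)|\le|B_{i+7}(a)|$.
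\end{proof}

We can now repair the keys. Note that the procedure is deterministic and does not
need to know whether, or where, $X$ contains a copy of $q^+$.

\begin{lemma}
  \label{lem:repair}
  From $q$ and an arbitrary database $X$ over the extended schema we can compute in
  polynomial time a database $G(X)$ over $M_1,\dots,M_m$ such that:
  \begin{enumerate}[topsep=0pt]
  \item $G(X)$ satisfies $K$;
  \item $G(X)\to\lambda(X)$;
  \item if $q^+\to X$, then $q\to G(X)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $n=|\dom(X)|$. We consider all triples $(u,i,c)$ in which $u$ is a unit, $i$
  belongs to $J=\{0,7,14,\dots,L-7\}$, and $c$ is a function from $\var(q)$ to
  $\{1,\dots,\lfloor n^{1/s}\rfloor\}$. There are at most $n\cdot s^2\cdot n$ triples.
  For each of them take $Z$ and $\chi$ from Lemma~\ref{lem:net}, applied to $u$ and
  $i$. The database $D_{u,i,c}$ contains the fact
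  \[
    M_k\bigl((v_1,z_1),(v_2,z_2),(v_3,z_3)\bigr)
  \]
  whenever the following three conditions hold.
  \begin{itemize}[topsep=0pt]
  \item $M_k(v_1,v_2,v_3)$ is an atom of $q$.
  \item $z_j\in Z$ and $\chi(z_j)=c(v_j)$ for $j=1,2,3$.
  \item There is a \emph{witness}: a triple $(a_1,a_2,a_3)$ such that both
    $M_k(a_1,a_2,a_3)$ and $N_k(a_1,a_2,a_3)$ are in $X_u$ and $a_j\,E_{i+1}\,z_j$ for
    $j=1,2,3$.
  \end{itemize}
  Let $G(X)$ be the disjoint union of all $D_{u,i,c}$. It is computable in polynomial
  time.

  \begin{description}[topsep=0pt]
  \item[Item 1:] Take two $M_k$-facts of $D_{u,i,c}$ with the same first two entries
    $(v_1,z_1)$ and $(v_2,z_2)$, and with third entries $(v_3,z_3)$ and $(v_3',z_3')$.
    Since $q$ satisfies $K$, we have $v_3=v_3'$. So $z_3$ and $z_3'$ have the same
    colour. Let $(a_1,a_2,a_3)$ and $(a_1',a_2',a_3')$ be witnesses for the two facts.
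    For $j=1,2$ we have $a_j\;E_{i+1}\;z_j\;E_{i+1}\;a_j'$ and hence
    $a_j\,E_{i+2}\,a_j'$. Lemma~\ref{lem:stages}(3) yields $a_3\,E_{i+3}\,a_3'$. Thus
    \[
      z_3\;E_{i+1}\;a_3\;E_{i+3}\;a_3'\;E_{i+1}\;z_3',
    \]
    which gives $z_3\,E_{i+5}\,z_3'$. By Lemma~\ref{lem:net}(1), $z_3=z_3'$. Keys are
    preserved by disjoint unions.

  \item[Item 2:] Map every element $(v,z)$ to $z$. We have
    $E_{i+1}\subseteq E_L=\varepsilon_L(X_u)\subseteq\varepsilon_L(X)$, and $E_{i+1}$
    is symmetric. The witness of a fact therefore shows that its image
    $M_k(z_1,z_2,z_3)$ belongs to $\lambda(X)$.

  \item[Item 3:] Let $h$ be a homomorphism from $q^+$ to $X$. Then $u=h(*)$ is a unit
    and $h$ maps $q^+$ into $X_u$. Put
    \[
      g_i(v)=\frac{|B_{i+7}(h(v))|}{|B_i(h(v))|}\;\ge\;1 .
    \]
    For each $v$, the product of $g_i(v)$ over $i\in J$ telescopes to
    $|B_L(h(v))|\le n$. Hence $\prod_{i\in J}\prod_{v}g_i(v)\le n^s$. As $|J|=s^2$,
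    there is an $i\in J$ with $\prod_v g_i(v)\le n^{1/s}$. For this $i$, every single
    factor $g_i(v)$ is at most $n^{1/s}$.

    By Lemma~\ref{lem:net}(2), every $v\in\var(q)$ has a $z_v\in Z$ with
    $h(v)\,E_{i+1}\,z_v$ and $\chi(z_v)\le n^{1/s}$. Set $c(v)=\chi(z_v)$. Then
    $v\mapsto(v,z_v)$ is a homomorphism from $q$ to $D_{u,i,c}$. Indeed, for an atom
    $M_k(v_1,v_2,v_3)$ of $q$, the triple $(h(v_1),h(v_2),h(v_3))$ is a witness.\qedhere
  \end{description}
\end{proof}

\begin{theorem}
  \label{thm:main}
  There is a faithful construction that turns every task $t=(p,q,\Sigma)$, of any
  arity, into a task $t^\circ=(p^\circ,q^\circ,\emptyset)$ over the two binary relations
  $S$ and $T$. For every recursively enumerable class $\mathcal{C}$ of tasks, the
  problems $\Eval(\mathcal{C})$ and $\Eval(\mathcal{C}^\circ)$ are equivalent under
  fpt-reductions, where $\mathcal{C}^\circ=\{t^\circ\mid t\in\mathcal{C}\}$.
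\end{theorem}
\begin{proof}
  We first check that $(p,q,K)\mapsto(p[\lambda],q^+,\emptyset)$ is faithful on keyed
  tasks. The result is a task: $p\to q=\lambda(q^+)$ by Lemma~\ref{lem:forward}, so
  $p[\lambda]\to q^+$ by~\eqref{eq:subst}. Put $F(D)=D^+$. If $q\to D$, then
  $q^+\to D^+$. If $p\not\to D$ and $D$ is legal, then $p[\lambda]\not\to D^+$ by
  Lemma~\ref{lem:forward} and~\eqref{eq:subst}. Let $G$ be the map of
  Lemma~\ref{lem:repair}. It produces legal databases and preserves positive ones. If
  $p\to G(X)$, then $p\to\lambda(X)$ and hence $p[\lambda]\to X$. So $G$ also preserves
  negative databases.

  To obtain $t^\circ$, apply Lemma~\ref{lem:keyed}, then this construction, and then
  Lemma~\ref{lem:binary}. Of all the objects involved, only the weak query can grow
  beyond polynomial size, and none of the maps $F$ and $G$ reads it. The composed maps
  therefore run in time polynomial in the sizes of $t$ and the database.

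  The reduction from $\Eval(\mathcal{C})$ sends $(t,D)$ to $(t^\circ,F(D))$. The reverse
  reduction enumerates $\mathcal{C}$ until it finds a task $t$ whose image is the given
  one, and outputs $(t,G(X))$.
\end{proof}

\section{Submodular Width over Binary Schemas}
\label{sec:width}

We now apply Theorem~\ref{thm:main} to ordinary evaluation. Together with
Proposition~\ref{prop:known}(3) it gives a dichotomy for problems over $\{S,T\}$.

\begin{theorem}
  \label{thm:subw}
  Assume ETH, and let $\mathcal{Q}$ be a recursively enumerable class of CQs of any
  arity, without FDs. Then $\Eval(\mathcal{Q}^\circ)$ is fixed-parameter tractable if and
  only if $\mathcal{Q}$ has bounded semantic submodular width.
\end{theorem}

The width in this theorem is that of the original queries. It cannot be seen by
measuring the queries between $p^\circ$ and $q^\circ$, because their widths are bounded
from below in terms of an integral measure.

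\begin{lemma}
  \label{lem:width}
  Let $t=(q,q,\emptyset)$. Then $\semantic{tw}(t^\circ)\ge\semantic{ghw}(q)-1$.
\end{lemma}
\begin{proof}
  Without FDs, the chase in Lemma~\ref{lem:keyed} does nothing. The composed forward map
  is $F(D)=\bigl((D[\varphi])^+\bigr)[\psi]$, and $q^\circ=F(q)$. As $F$ preserves
  negative databases,
  \begin{equation}
    \label{eq:sound}
    p^\circ\to F(D)\quad\text{implies}\quad q\to D\qquad\text{for every database }D.
  \end{equation}

  We divide the elements of $F(D)$ into \emph{blocks}, one for $*$, one for each value
  $a\in\dom(D)$ and one for each fact $f\in D$. The elements $*$, $a$ and $z_f$ belong to
  the blocks of $*$, $a$ and $f$, respectively. The path that $\psi$ creates for a ternary
  fact belongs to the block of the second entry of that fact. The block of every value is
  then a copy of the block of $*$, and the blocks of two facts with the same symbol are
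  copies of each other. A fact of $F(D)$ that joins two different blocks either ends in
  $*$, or leads from the block of some $f=R(a_1,\dots,a_k)$ to an entry $a_j$. In the
  second case it starts on a path that encodes position $j$ of $f$.

  Suppose that $p^\circ\to r$ and that $g$ is a homomorphism from $r$ to $F(q)$. We
  construct a query $q'$ equivalent to $q$ with $ghw(q')\le tw(r)+1$. For an atom $e$ of
  $q$, let $W_e$ be the set of variables of $r$ that $g$ sends to the block of $e$. For
  $v\in\var(q)$, let $W_v$ be the set of those that it sends to the block of $v$ or to the
  block of an atom containing $v$. Components of these sets are taken with respect to
  adjacency in $r$. For each component $C$ of $W_v$ we introduce a variable $v^C$. For each
  atom $e=R(v_1,\dots,v_k)$ and each component $A$ of $W_e$, the query $q'$ has the atom
  \[
    e^A=R(v_1^{C_1},\dots,v_k^{C_k}),
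    \qquad\text{where $C_j$ is the component of $W_{v_j}$ that contains $A$.}
  \]

  \begin{description}[topsep=0pt]
  \item[Equivalence:] The map $v^C\mapsto v$ shows $q'\to q$. For the converse we map $r$
    to $F(q')$. Let $x\in\var(r)$.
    \begin{itemize}[topsep=0pt]
    \item If $g(x)$ is in the block of $*$, send $x$ to the same element.
    \item If $x$ lies in the component $A$ of $W_e$, send it to the copy of $g(x)$ in the
      block of $e^A$.
    \item If $g(x)$ is in the block of $v$ and $x$ lies in the component $C$ of $W_v$,
      send it to the copy of $g(x)$ in the block of $v^C$. Should $v^C$ not occur in $q'$,
      use the block of $*$ instead.
    \end{itemize}
    Consider an atom of $r$. If $g$ maps it into a single block, then both its variables
    are sent to the same copy of that block, so the atom is preserved. If its image ends
    in $*$, it is preserved because all copies of a block are attached to $*$ in the same
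    way. Otherwise it joins a variable in some component $A$ of $W_e$ to a variable $y$
    with $g(y)=v_j$. Then $y$ is adjacent to $A$ and belongs to $W_{v_j}$, so $y\in C_j$.
    Thus $y$ is sent to the $j$-th entry of $e^A$, and again the atom is preserved. We
    obtain $p^\circ\to r\to F(q')$, and~\eqref{eq:sound} gives $q\to q'$.

  \item[Width:] Take an optimal tree decomposition of $r$. Replace every bag $\beta$ by the
    set of all $v^C\in\var(q')$ such that $C$ meets $\beta$. Since $C$ is connected, the new
    bags containing $v^C$ form a subtree. All variables of $e^A$ are in the new bag whenever
    $\beta$ meets $A$. So this is a tree decomposition of $q'$. A variable $x\in\beta$
    contributes the variables of one atom $e^A$ if it lies in some $W_e$, and at most one
    variable otherwise. Hence the new bag is covered by at most $|\beta|\le tw(r)+1$
    atoms.\qedhere
  \end{description}
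\end{proof}

By~\eqref{eq:widths}, it follows that $\semantic{w}(t^\circ)\ge\semantic{ghw}(q)/2$ for each
$w\in\{adw,subw,fhw,ghw\}$. Any class of queries that is tractable for a fractional reason
thus yields tractable pairs of unbounded semantic width. We make this explicit with a variant
of an example of Grohe and Marx~\cite{grohemarx}.

\begin{theorem}
  \label{thm:poly}
  There is a computable sequence $t_1^\circ,t_2^\circ,\dots$ of tasks over $\{S,T\}$ without
  FDs such that $\semantic{tw}(t_n^\circ)\ge n$ and $\Eval(\{t_n^\circ\mid n\ge1\})$ is
  solvable in polynomial time.
\end{theorem}
\begin{proof}
  Let $q_n$ have a variable $x_I$ for every $(n+1)$-element subset $I$ of $\{1,\dots,2n+1\}$.
  For every $j\le2n+1$ it has one atom, with its own symbol $R_j$, that lists the variables
  $x_I$ with $j\in I$. Put $t_n=(q_n,q_n,\emptyset)$. Giving every atom weight $1/(n+1)$ shows
  that $\rho^*(q_n)<2$.

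  Any two variables of $q_n$ are adjacent, so every tree decomposition has a bag that contains
  all of them. Any $n$ atoms miss the variable indexed by the remaining $n+1$ numbers. Hence
  $ghw(q_n)\ge n+1$. No symbol occurs twice, so $q_n$ is its own core.
  Proposition~\ref{prop:known}(1) and Lemma~\ref{lem:width} give
  $\semantic{tw}(t_n^\circ)\ge n$.

  The size of the strong query $F(q_n)$ of $t_n^\circ$ increases strictly with $n$ and is
  polynomially related to the size of $q_n$. Given an instance with database $X$, we can
  therefore find $n$ and construct $t_n$ in polynomial time. We then compute $G(X)$ by
  Theorem~\ref{thm:main} and evaluate $q_n$ on it by Proposition~\ref{prop:known}(2).
\end{proof}

In the terminology of~\cite{abd}, this template is not a homomorphic relaxation of a CSP
template of bounded treewidth, and yet it is not $\mathrm{W}[1]$-hard unless
$\mathrm{FPT}=\mathrm{W}[1]$.

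\section{Conclusion \& Future Work}
\label{sec:conclusion}

Once equivalence is relaxed to a promise, the distinction between bounded and unbounded arity
disappears up to fpt-reductions, and so does the distinction between databases with and without
functional dependencies. Semantic submodular width, which was designed for large atoms, is
needed to understand problems over two binary relations. Every fpt algorithm that exploits
functional dependencies, such as the one in~\cite{panda}, gives rise to tractable promise
problems over this schema, and every hardness result transfers as well.

The same happens for exact evaluation under integrity constraints that do not mention equality.
Barcel\'{o} et al.~\cite[Theorem~5.12]{bdflp} consider bounded arity and frontier-guarded
tuple-generating dependencies (TGDs) with a bounded number of head atoms. Assuming
$\mathrm{FPT}\neq\mathrm{W}[1]$, they show that a recursively enumerable class is tractable
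precisely if its queries are equivalent, under the constraints, to unions of CQs of bounded
treewidth. The bound on the heads cannot be dropped.

\begin{corollary}
  For every recursively enumerable class $\mathcal{C}$ of tasks, $\Eval(\mathcal{C})$ is
  equivalent under fpt-reductions to the evaluation of a class of CQs over $\{S,T\}$, each under
  a single frontier-guarded TGD. One such class can be evaluated in polynomial time although
  there is no $k$ such that each of its queries is equivalent, under its TGD, to a union of CQs
  of treewidth at most $k$.
\end{corollary}
\begin{proof}
  For a task $t$, let $\tau$ be the TGD with body $p^\circ$ and head $q^\circ$, written with
  disjoint sets of variables. Its frontier is empty, so it is frontier-guarded. A database
  satisfies $\tau$ exactly if it is positive or negative for $t^\circ$. Evaluating $q^\circ$ under
  $\tau$ is therefore the same problem as $t^\circ$, and the first claim is
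  Theorem~\ref{thm:main}.

  Suppose that $q^\circ$ is equivalent under $\tau$ to a union of CQs. The database $q^\circ$
  satisfies $\tau$, so some disjunct $r$ has $r\to q^\circ$. If $p^\circ\not\to r$, then the
  database $r$ satisfies $\tau$ and the union. This gives $p^\circ\to q^\circ\to r$, a
  contradiction. Hence $tw(r)\ge\semantic{tw}(t^\circ)$, and the second claim follows from
  Theorem~\ref{thm:poly}.
\end{proof}

Two limitations of our results suggest further work. First, the weak query $p^\circ$ has
exponential size, which is why Theorem~\ref{thm:main} asserts an equivalence under
fpt-reductions and not under polynomial-time reductions. It would be interesting to know how many
rounds of merging the weak query has to tolerate.

Second, Theorem~\ref{thm:subw} classifies only the pairs that come from queries without
dependencies. By Theorem~\ref{thm:main}, a classification of all binary pairs would include a
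classification of CQ evaluation under arbitrary functional dependencies. The latter problem
therefore has to be solved on the way, and the entropy-based bounds developed for
it~\cite{glvv,panda} are natural candidates for the semantic width that both problems still
lack.

\end{document}
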